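# Exact recovery of points on bandlimited surfaces: the kernel nuclear norm needs $d+3$ measurements per point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when minimizing the nuclear norm of Gaussian-weighted Fourier features recovers points on an unknown bandlimited surface. The surface has dimension $d$ and lies in $\mathbb R^n$, and each point is observed through its own $m$ random linear measurements. For a narrow kernel and sufficiently many points, $m=d+3$ gives exact and stable recovery, whatever the ambient dimension and the bandwidth of the surface. For every non-uniform sampling density, $d+2$ measurements do not suffice when $n>d+2$. For fully observed points with small noise, the same penalty computes the projection onto the unknown surface to first order. The proofs combine the annihilation relations with a sharp inequality between the Gaussian kernel nuclear norm and random projections.

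## 1. Introduction

Collections of images and patches often lie near a surface of low dimension while spanning a linear space of high dimension. In dynamic MRI, for example, the frames depend on a few physiological phases, and each frame is measured only partially. Kernel low-rank methods recover such data by minimizing the nuclear norm of a matrix of non-linear features. Poddar and Jacob [1, 2] motivated this penalty by showing that the Fourier features of points on a bandlimited surface form a low-rank matrix.

This paper asks whether minimizing the penalty returns the true points. Low rank alone does not settle the question. The objective is non-convex in the points, and it can be lowered by gathering them into clusters. We show that the answer is governed by a threshold at $d+3$ measurements per point. A decoder that knows the surface needs $d+1$, so the penalty pays exactly two more measurements.

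The proof has a global part and a local part. We first bound the Gaussian kernel nuclear norm of an arbitrary configuration from below by an average over its random projections. The bound is attained by a plane, and it rules out clustering on a flat surface. We then use the annihilating functions as dual certificates against small displacements. A localization argument joins the two estimates on a curved surface.

The model and the penalty come from [1, 2]. Sampling conditions for fully observed, noiseless points are developed in [3], and kernel ranks on varieties in [4]. Ongie et al. [5] introduced the penalty for polynomial features, proposed sampling rates by counting parameters, and noted that the Gaussian kernel was not covered. The closest guarantees known to us concern a different method, completion of the tensorized matrix from coordinate samples [6]. For $K$ subspaces of dimension $r$ and tensor order $p$, it uses about $K^{1/p}r$ samples per point. Optimization methods for non-linear recovery are studied in [7], recovery on a known manifold in [8], and other manifold denoisers in [9]. We know of no earlier exact recovery theorem for the kernel nuclear norm. Our local argument follows the certificate method of [10]. The integral in Proposition 4 is a weighted Shtarkov integral, or Wills functional, whose relation to projections of convex bodies is known [11, 12, 13]. Proposition 3 uses Krein's spectral shift function.

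## 2. Bandlimited surfaces & kernel low-rank recovery

Let $1\le d<n$, and let $\Omega\subset(-1/2,1/2)^n$ be compact and convex. Let $\psi$ be a vector of real trigonometric polynomials, and put
$$M=\{x\in\Omega:\psi(x)=0\}.$$
We assume that $M$ is a non-empty smooth $d$-dimensional submanifold of the interior of $\Omega$, and that $\nabla\psi$ has rank $n-d$ on $M$. The points $X=[x_1,\dots,x_N]$ are drawn independently from a positive continuous density $\rho$ on $M$.

We use the weighted exponential features of [1, §2.3]:
$$\phi(x)=\big(e^{-\pi^2\sigma^2|k|^2}e^{2\pi i k\cdot x}\big)_{k\in\Gamma},\qquad \Phi(X)=[\phi(x_1),\dots,\phi(x_N)].$$
Here $\Gamma=-\Gamma$ is a finite subset of $\mathbb Z^n$. Call $(\sigma,\Gamma)$ **$R$-fine** if $\sigma\le1/R$ and $\Gamma$ contains every $k$ with $|k|\le R/\sigma$. The kernel is then close to a Gaussian of width $\sigma$.

### 2.1 Point recovery: sampling conditions

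We observe $b_i=A_ix_i$, where the $A_i$ are uniformly random $m\times n$ matrices with orthonormal rows, independent of each other and of $X$. Consider
$$\min_{Z\in\Omega^N}\|\Phi(Z)\|_*\quad\text{subject to}\quad A_iz_i=b_i,\quad i=1,\dots,N.\tag{1}$$

**Theorem 1.** *There is $R_0=R_0(\Omega,\psi,\rho)$ such that the following holds for every $R_0$-fine pair.*

*(a) Let $m\ge\min(d+3,n)$. There are $c,C>0$, depending also on the pair, such that almost surely, for all large $N$ and all $Z\in\Omega^N$,*
$$\frac{\|\Phi(Z)\|_*-\|\Phi(X)\|_*}{\sqrt N}\ \ge\ \frac cN\sum_i|z_i-x_i|-C\Big(\frac1N\sum_i|A_i(z_i-x_i)|^2\Big)^{1/2}.\tag{2}$$
*In particular, $X$ is the unique minimizer of (1).*

*(b) Let $m<\min(d+3,n)$ and let $\rho$ be non-constant. The probability that $X$ is not a minimizer of (1) stays bounded away from zero as $N\to\infty$. It tends to one if $m\le d+1$.*

The threshold has a simple source. Moving one point to a denser part of $M$ gains order $1/N$ in the normalized penalty, while placing it at distance $t$ from $M$ costs order $t/\sqrt N$. Among $N$ constraint planes, the closest approach to another part of $M$ has order $N^{-1/(m-d)}$. The cost dominates when $m-d>2$. The work lies in showing that no collective motion does better.

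Inequality (2) also covers arbitrary noise. Suppose that $b_i=A_ix_i+e_i$ with $N^{-1}\sum|e_i|^2\le\varepsilon^2$, and let $\hat X$ minimize
$$\sum_i|A_iz_i-b_i|^2+\varepsilon\sqrt N\,\|\Phi(Z)\|_*.$$
Write $r$ for the root mean square of $|A_i(\hat x_i-x_i)|$ and $u$ for the mean of $|\hat x_i-x_i|$. Comparison with $X$ gives $(r-\varepsilon)_+^2+\varepsilon(cu-Cr)\le\varepsilon^2$. Hence $u=O(\varepsilon)$.

### 2.2 Denoising: projection onto the unknown surface

Now let $y_i=x_i+se_i$, where the $e_i$ are i.i.d., centered, independent of $X$, and satisfy $|e_i|\le1$. The denoiser of [1] is
$$\hat X\in\arg\min_{Z\in\Omega^N}\|Z-Y\|_F^2+\lambda\|\Phi(Z)\|_*.\tag{3}$$
Let $\Pi$ denote the nearest-point projection onto $M$.

**Theorem 2.** *For every $\eta>0$ there is $R_0$ with the following property. For each $R_0$-fine pair there are $\lambda_0,s_0>0$ such that, if $0<s\le s_0$ and $\lambda=\lambda_0s\sqrt N$, then almost surely, for all large $N$, every minimizer satisfies*
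$$\frac1N\sum_i|\hat x_i-\Pi y_i|^2\le\eta s^2.$$

For isotropic noise, (3) therefore retains only the fraction $d/n$ of the noise energy, up to an arbitrarily small error.

### 2.3 Normalization and feature estimates

First append to $\psi$ its products with each $\cos2\pi x_j$ and $\sin2\pi x_j$. The assumptions are unchanged, and now $\psi(z)$ and $\psi(z')$ are non-parallel for distinct $z,z'\in\Omega\setminus M$.

From here on we measure lengths in units of $\sigma$. Thus $M$ and $\Omega$ are dilated by $1/\sigma$, while $\psi(x)$ and $\rho(x)$ stand for $\psi(\sigma x)/\sigma$ and $\rho(\sigma x)$. The measure $\mu=\rho\,d\mathrm{vol}_M$ has mass $\sigma^{-d}$, and a ball of radius $r$ has mass at most $Cr^d$. Also $|\nabla\psi|\le C$, and $|\psi|\asymp\operatorname{dist}(\cdot,M)$ on $\Omega$. Unless stated otherwise, constants are independent of $(\sigma,\Gamma)$, and $o(1)$ tends to zero as $R\to\infty$, uniformly over $R$-fine pairs.

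Let $\mathcal H$ be the real reproducing kernel Hilbert space with kernel
$$\langle\phi_z,\phi_{z'}\rangle=(2\pi)^{n/2}\sigma^n\sum_{\xi\in2\pi\sigma\Gamma}e^{-|\xi|^2/2}e^{i\xi\cdot(z-z')}.$$
For a finite measure $\nu$, put
$$T_\nu=\int\phi_z\otimes\phi_z\,d\nu(z),\qquad\mathcal N(\nu)=\operatorname{tr}T_\nu^{1/2}.$$
The functional $\mathcal N$ is increasing, concave and subadditive. On empirical measures it is a constant multiple of $\|\Phi(Z)\|_*/\sqrt N$.

The letter $Q$ denotes a cube of the integer grid that meets $\Omega$, and $Q^+$ is the concentric cube of side 3. We use three facts. The first two also hold on all of $\mathbb R^n$ for the Gaussian kernel $\kappa(z,z')=e^{-|z-z'|^2/2}$.

**(F1)** By Parseval and Sobolev, $\sum_Q\|h\|_{C^2(Q^+)}^2\le C\|h\|_{\mathcal H}^2$. Hence $\|T_\nu\|\le C\sup_Q\nu(Q)$.

**(F2)** For smooth Hilbert-valued $F$, the operator $f\mapsto\int_QfF\,d\nu$ on $L^2(\nu)$ has nuclear norm at most $C\nu(Q)^{1/2}\|F\|_{C^{n+1}(Q^+)}$. The sum of its singular values beyond the $r$-th is at most this bound times a factor tending to zero as $r\to\infty$. To see this, cut off $F$ and expand it in a Fourier series on $Q^+$.

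**(F3)** The features are a projection of those for $\Gamma=\mathbb Z^n$. The discarded part has norm $o(1)$ and satisfies (F1) with constant $o(1)$. For $\Gamma=\mathbb Z^n$, Poisson summation shows that the kernel differs from $\kappa$ by $O(e^{-c/\sigma^2})$ on $\Omega\times\Omega$.

The next statement replaces $\mathcal N$ by a polynomial trace, with an error proportional to the size of the perturbation.

**Proposition 3.** *Given $\theta,C_1>0$, there is a polynomial $p$ with $p(0)=0$ and the following property. If $\nu$ and $\alpha$ have mass at most $C_1$ per cube, and $\alpha$ is carried by $b$ cubes, then*
$$\big|\mathcal N(\nu+\alpha)-\mathcal N(\nu)-\operatorname{tr}p(T_{\nu+\alpha})+\operatorname{tr}p(T_\nu)\big|\le\theta b.$$

*Proof.* By (F2), $T_\alpha=T_1+T_2$ with both terms positive, $\operatorname{rank}T_1\le rb$ and $\operatorname{tr}T_2^{1/2}\le\theta b/4$, where $r=r(\theta,C_1)$. Let $\xi_1(t)$ and $\xi_2(t)$ be the increases in the number of eigenvalues above $t$ when $T_1$ and then $T_2$ are added to $T_\nu$. Then $0\le\xi_1\le rb$ and $\xi_2\ge0$. By subadditivity, $\int\xi_2\,dt/(2\sqrt t)\le\theta b/4$.

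The quantity to be bounded is $|\int_0^Cf(\xi_1+\xi_2)\,dt|$, where $f=1/(2\sqrt t)-p'$. Take $p'$ uniformly close to a truncation of $1/(2\sqrt t)$, so that $|f|\le1/\sqrt t$ and $\int_0^C|f|\le\theta/(2r)$. ∎

### 2.4 Feasible configurations as measures

Let $\mathbb P$ be the product of $\mu$ and the uniform law of a subspace $L$ of codimension $m$. Let $\mathbb P_N$ be the empirical measure of the pairs $(x_i,\ker A_i)$, scaled to mass $\sigma^{-d}$, and let $\mu_N$ be its $x$-marginal.

A **plan** over $\mathbb P$ is a measure $\pi$ on triples $(x,L,z)$, with $z\in(x+L)\cap\Omega$, whose $(x,L)$-marginal is $\mathbb P$. Feasible configurations for (1) give plans over $\mathbb P_N$. We write $\mathcal N(\pi)$ for the value of $\mathcal N$ on the $z$-marginal. It is the nuclear norm of the operator $\Phi_\pi f=\int f\phi_z\,d\pi$ from $L^2(\pi)$ to $\mathcal H$. Put
$$\delta=z-x,\qquad\bar\delta=\min(|\delta|,1),\qquad\Delta(z)=\min(\operatorname{dist}(z,M),1).$$

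## 3. Gaussian kernels & random projections

In this section the kernel is exactly $\kappa$, and $z$ is not restricted to $\Omega$.

### 3.1 A sharp lower bound for the nuclear norm

Let $\nu$ have compact support. Put $\chi(z)=\|T_\nu^{-1/4}\phi_z\|^{-2}$, with $\chi(z)=0$ if $\phi_z$ is outside the range of $T_\nu^{1/4}$. Diagonalizing $T_\nu$ gives
$$\mathcal N(\nu)=\int\chi^{-1}d\nu,\qquad T_\nu^{1/2}\succeq\chi(z)\,\phi_z\otimes\phi_z\quad\text{for all }z.\tag{4}$$

**Proposition 4.** *Let $j\ge1$, let $G$ be a standard Gaussian $j\times n$ matrix, and put $Z_j=\int_{\mathbb R^j}e^{-|y|}dy$. Then*
$$\mathcal N(\nu)\ \ge\ \frac1{Z_j}\,\mathbb E\int_{\mathbb R^j}\sup_z\chi(z)e^{-|y-2Gz|}\,dy.$$

*Proof.* The supremum can be taken over a countable dense subset of the graph of $\chi$. By monotone convergence it suffices to treat finitely many points $z_i$, with $\chi_i=\chi(z_i)$. Call the resulting right side $I_j$.

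Realize the features in $L^2(\mathbb R^n)$ as $\phi_z(y)=(2/\pi)^{n/4}e^{-|y-z|^2}$. Partition $\mathbb R^n$ according to the index that maximizes $\chi_i\phi_{z_i}^2$, and take the trace of (4) on each part. For a standard Gaussian vector $g$, this gives
$$\mathcal N(\nu)\ge\int\max_i\chi_i\phi_{z_i}^2\,dy=\mathbb E\max_i\chi_ie^{2g\cdot z_i-2|z_i|^2}=:I_\infty.$$

Next we show that $I_j\le I_{j+1}$. On $\mathbb R^{j+1}$, let $f(y)=\max_i\chi_ie^{-|y-2Gz_i|}$. Maximizing over the last coordinate gives the integrand of $I_j$, and this maximum is at most $\frac12\int|\partial_{j+1}f|\,dy_{j+1}$. The law of $f$ is rotation invariant, and $|\nabla f|=f$ almost everywhere. Hence
$$Z_jI_j\le\tfrac12a_jZ_{j+1}I_{j+1},$$
where $a_j$ is the mean absolute value of a coordinate on $S^j$. A single point gives equality, so $Z_j=\frac12a_jZ_{j+1}$. Thus $I_j\le I_{j+1}$.

Finally, draw $y$ from the density $e^{-|y|}/Z_j$. Then $I_j=\mathbb E\max_i\chi_ie^{|y|-|y-2Gz_i|}$. As $j\to\infty$, we have $|y|/j\to1$ and $|Gz_i|^2/j\to|z_i|^2$ in probability, while $G^Ty/|y|$ is standard Gaussian. The exponents therefore converge jointly in law to $2g\cdot z_i-2|z_i|^2$. Their exponentials have mean one, both before and in the limit, so they are uniformly integrable. Hence $I_j\to I_\infty$. ∎

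### 3.2 Recovery of points on a plane

Let $F$ be a $d$-dimensional subspace, let $\rho_0\in[\min\rho,\max\rho]$, and put $q_0=(2/\pi)^{d/4}$. A **flat plan** is a plan with $\mu$ replaced by $\rho_0\,dx$ on a bounded subset of $F$. Fix $0<\epsilon<1$ and $D\ge1/\epsilon$, and define
$$\mathcal S=\{|\delta|\le1/\epsilon,\ \operatorname{dist}(\delta,F)\ge\epsilon/2\}.$$

**Proposition 5.** *Let $m\ge d+2$. Let $\pi$ be a flat plan on a cube $S\subset F$, and let $\nu$ be the $z$-marginal of its part with $|\delta|\le D$. Then*
$$\mathcal N(\nu)\ge q_0\sqrt{\rho_0}\,|S|+c_0\pi(\mathcal S)-C_0\pi(|\delta|>D).$$
*The positive constants $c_0,C_0$ may depend on $\epsilon$, but not on $D$, $S$ or $\pi$.*

*Proof.* Apply Proposition 4 with $j=d+1$. Rotate the rows of $G$ so that its restriction to $F$ is $\binom\Sigma0$ with $\Sigma$ positive definite. Then $\Sigma^2$ is a $d\times d$ Wishart matrix with $d+1$ degrees of freedom, and the restriction of $G$ to $F^\perp$ is an independent Gaussian matrix.

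Substitute $y=2Gx+te$, where $x\in F$ and $e$ is the last coordinate vector. The Jacobian is $2^d\det\Sigma$. We have
$$\mathbb E\det\Sigma=2^{d/2}\,\Gamma(\tfrac d2+1),\qquad Z_{d+1}=\frac{2\,d!\,\pi^{(d+1)/2}}{\Gamma(\frac{d+1}2)}.$$
The duplication formula for the gamma function gives $2^{d+1}\mathbb E\det\Sigma/Z_{d+1}=q_0^2$. Therefore
$$\mathcal N(\nu)\ge q_0^2\int_S\widetilde{\mathbb E}\,\frac12\int_{\mathbb R}\sup_z\chi(z)e^{-|te-2G(z-x)|}\,dt\,dx,\tag{5}$$
where $\widetilde{\mathbb E}$ refers to the law weighted by $\det\Sigma$.

This weight raises the Wishart degrees of freedom to $d+2$. So the weighted law can be realized from the measurements. Write $L$ as the kernel of a Gaussian $m\times n$ matrix, rotate its first $d+2$ rows as above, and keep the first $d+1$ of them. The resulting $G$ has the weighted law and satisfies $G\delta=0$.

Fix $x$, and draw $(G,z)$ and $(G',z')$ independently from the plan conditioned on $x$. Put $\gamma=q_0\chi(z)/\sqrt{\rho_0}$ if $|\delta|\le D$, and $\gamma=0$ otherwise. Define $\gamma'$ in the same way. Keep only $z$ and $z'$ in the supremum in (5), and add the identity in (4). We obtain
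$$2\mathcal N(\nu)\ge q_0\sqrt{\rho_0}\int_S\big(2-2r+V+\mathbb EJ\big)\,dx,\tag{6}$$
where, conditionally on $x$,
$$r=\Pr(|\delta|>D),\qquad V=\mathbb E\big[\gamma+\gamma^{-1}-2;\ |\delta|\le D\big],$$
$$J=\frac12\int\big(\gamma'e^{-|te-2G\delta'|}-\gamma e^{-|t|}\big)_+dt.$$

Suppose that $\delta'\in\mathcal S$. With probability at least $1/2$ over $G$, the vector $2G\delta'$ has norm at most $C$ and its last coordinate has modulus at least $c$. On a unit interval of bounded $t$, we then have $|t|-|te-2G\delta'|\ge c/2$. Thus $J\ge c_1$ on this event whenever $|\gamma-1|,|\gamma'-1|\le c_1$, for a small constant $c_1$.

Put $f=\Pr(\mathcal S)$ and $\omega=\Pr(|\gamma-1|>c_1)\le r+CV$. By independence,
$$\mathbb EJ\ge c_1(\tfrac12-\omega)_+(f-\omega)_+\ge c_1(f/2-2\omega).$$
Since also $J\ge0$, a small multiple of this bound gives $V+\mathbb EJ\ge cf-r$. Insert this in (6). ∎

The leading term is exact, because
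$$\mathcal N(\rho_0\,dx|_S)\le q_0\sqrt{\rho_0}\,|S|+O(|\partial S|).\tag{7}$$
Indeed, the feature operator can be realized from $L^2(S)$ to $L^2(F)$ with kernel $q_0\sqrt{\rho_0}\,e^{-|y-x|^2}$. Its part with $y\in S$ is positive and has the stated trace. Its part with $y\notin S$ has nuclear norm $O(|\partial S|)$ by (F2).

We need a version for a localized perturbation. For $p(t)=\sum_jp_jt^j$ and a compactly supported signed measure $\tau$, define
$$\Xi(\nu,\tau)=\sum_jp_j\int\kappa(z_1,z_2)\cdots\kappa(z_j,z_1)\,d\big[(\nu+\tau)^{\otimes j}-\nu^{\otimes j}\big].$$
For finite $\nu$, this equals $\operatorname{tr}p(T_{\nu+\tau})-\operatorname{tr}p(T_\nu)$. It also converges for $\nu=\rho_0\,dx$ on all of $F$.

**Proposition 6.** *Let $m\ge d+2$, and let $\pi$ be a flat plan whose $x$-marginal $\alpha$ is carried by $b$ cubes. Let $\alpha'$ be the $z$-marginal of its part with $|\delta|\le D$. If $p$ comes from Proposition 3 with accuracy $\theta$ and a large enough $C_1=C_1(D)$, then*
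$$\Xi(\rho_0\,dx,\alpha'-\alpha)\ge c_0\pi(\mathcal S)-C_0\pi(|\delta|>D)-C_D\theta b.$$

*Proof.* Tile a large cube $S$ by $k$ cubes of side $\ell$. Put a translate of the plan at the center of each, and set $z=x$ elsewhere. By Proposition 5 and (7), $\mathcal N$ increases by at least
$$k\big(c_0\pi(\mathcal S)-C_0\pi(|\delta|>D)\big)-O(|\partial S|).$$
Apply Proposition 3 to the removed mass and to the added mass. It shows that the increase is at most the change in $\operatorname{tr}p$ plus $C_D\theta bk$. By Gaussian decay, the change in $\operatorname{tr}p$, divided by $k$, tends to $\Xi$ as $\ell\to\infty$, uniformly in $k$. Divide by $k$, and let $k\to\infty$ and then $\ell\to\infty$. ∎

## 4. Annihilation relations as dual certificates

In Sections 4.1, 4.3 and 5.1 we assume that $d+3\le m<n$.

### 4.1 Random constraint planes near the surface

Define
$$\Theta_Q(x,L)=\sup\{\bar\delta/\Delta(z):z\in(x+L)\cap Q,\ z\ne x\},$$
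with value zero if the set is empty.

**Proposition 7.** *For $x\in M$, $r=1+\operatorname{dist}(x,Q)$ and $t\ge1$,*
$$\Pr(\Theta_Q>0)\le Cr^{-m},\qquad\Pr(\Theta_Q>t)\le Ct^{-3}r^{-m}.$$

*Proof.* The subspace $L$ passes within $a$ of a fixed unit vector with probability at most $Ca^m$. This gives the first bound.

If $\Theta_Q>t$, there are $z\in(x+L)\cap Q$ and $y\in M$ with $|z-y|<\bar\delta/t$. For large $r$, cover $M\cap Q^+$ by $Ct^d$ balls of radius $1/t$. The plane $x+L$ comes within $1/t$ of each with probability at most $C(tr)^{-m}$.

For bounded $r$, the direction of $z-x$ is within $2/t$ of a secant direction $(y-x)/|y-x|$ with $|y-x|\le C$. In polar coordinates on $M$, these directions form a Lipschitz image of a bounded $d$-dimensional set. They are covered by $Ct^d$ balls of radius $1/t$.

In both cases the probability is at most $Ct^{d-m}r^{-m}$. ∎

Thus $\mathbb E\Theta_Q^2\le Cr^{-m}$. This finite second moment is where $m\ge d+3$ is needed. The first bound also shows that the $z$-marginal of any plan over $\mathbb P$ has mass at most $C$ per cube.

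For a plan, put
$$g_Q^2=\int_{z\in Q}\Delta(z)^2d\pi,\qquad\mathcal E=\sum_Qg_Q,\qquad B=\pi\{|\delta|\le1/\epsilon,\ \Delta(z)\ge\epsilon\}.$$
Then
$$B\le\epsilon^{-2}\,\mathcal E\max_Qg_Q.\tag{8}$$
Since $\bar\delta\le\Theta_Q\Delta(z)$ for $z\in Q$, Cauchy–Schwarz gives
$$\int_{z\in Q}f(x,L)\,\bar\delta\,d\pi\le g_Q\|f\Theta_Q\|_{L^2(\mathbb P)}.\tag{9}$$
Summing over $Q$, with suitable indicators $f$, yields
$$\int\bar\delta\,d\pi\le C\mathcal E,\qquad\pi(|\delta|>D)\le CD^{-3/2}\mathcal E,\qquad\int\bar\delta^2d\pi\le C\epsilon^{1/4}\mathcal E+B.\tag{10}$$
For the last bound, note that a triple not counted by $B$ satisfies $|\delta|>1/\epsilon$, or $|\delta|\le\sqrt\epsilon$, or $\Theta_Q>\epsilon^{-1/2}$. These cases contribute $C\epsilon^{3/2}\mathcal E$, $C\epsilon^{1/2}\mathcal E$ and $C\epsilon^{1/4}\mathcal E$ respectively.

We also need to know that the constraints prevent $\psi(z)$ from being a function of $x$ alone. Let
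$$\mathcal C(x,L)=\{t\psi(z):t\in\mathbb R,\ z\in(x+L)\cap\Omega\}.$$

**Proposition 8.** *For every $x\in M$ and every vector $e$, we have $\mathbb E\operatorname{dist}(e,\mathcal C(x,L))^2\ge c|e|^2$.*

*Proof.* The statement does not depend on $\sigma$, so we use the original units. Suppose that the expectation tends to zero along $x_j\to x$ and unit vectors $e_j\to e$. For almost every $L$:

- the plane $x+L$ meets $M$ only at $x$;
- it misses the point $z\in\Omega\setminus M$ with $\psi(z)\in\mathbb Re$, of which there is at most one;
- $L$ meets $\{u:\nabla\psi(x)u\in\mathbb Re\}$, which has dimension at most $d+1$, only at $0$.

By Fatou's lemma we can choose such an $L$ and a subsequence with $t_j\psi(z_j)\to e$, where $z_j\in x_j+L$ and $z_j\to z$. The case $z\ne x$ contradicts the first two properties. If $z=x$, any limit of $(z_j-x_j)/|z_j-x_j|$ contradicts the third. ∎

### 4.2 The polar factor of the feature matrix

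Let $\mathcal I\subset\mathcal H$ be the space of functions that vanish on $M$, and let $U=\mathcal I^\perp$. With inverses taken on $U$, the map $Wh=(T_\mu^{-1/2}h)|_M$ is a partial isometry into $L^2(\mu)$ with kernel $\mathcal I$. Put $w(x,z)=(W\phi_z)(x)$, so that $\int w(x,x)\,d\mu=\mathcal N(\mu)$.

Split $z-x=u+v$ into its tangential and normal parts at $x$, and define
$$w_0(x,z)=q_0\,\rho(x)^{-1/2}e^{-|u|^2-|v|^2/2}.$$

**Proposition 9.** *For each multi-index $\alpha$, uniformly in $z\in\bigcup Q^+$,*
$$\|\partial_z^\alpha(w-w_0)(\cdot,z)\|_{L^2(\mu)}=o(1).$$
*Consequently, $\beta_Q(x)=\|(w-w_0)(x,\cdot)\|_{C^1(Q^+)}$ satisfies $\sup_Q\|\beta_Q\|_{L^2(\mu)}=o(1)$.*

*Proof.* All $z$-derivatives of $w$ and $w_0$ are bounded in $L^2(\mu)$. By interpolation it suffices to treat $\alpha=0$, and the last assertion then follows from the Sobolev inequality. We argue along an arbitrary sequence with $R\to\infty$, passing to subsequences freely.

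Functions $f$ with $\hat f\in C_c^\infty$ are dense in the Hilbert space of $\kappa$. Their periodizations eventually lie in $\mathcal H$, and their distances to fixed combinations of kernel functions converge to the corresponding Gaussian distances. Suppose that $\zeta$ is a bounded linear combination of the components of $\psi$, and that $\zeta$ converges locally uniformly to an affine function $\zeta_0$ after recentering. Then $\zeta f^{\rm per}\in\mathcal I$, and
$$\|\zeta f^{\rm per}-(\zeta_0f)^{\rm per}\|_{\mathcal H}\to0.$$
This holds because $\zeta$ has bounded gradient and all the spectra stay in a fixed ball.

If $\operatorname{dist}(z,M)\to\infty$, center at $z$ and take $\zeta=\psi\cdot\psi(z)/|\psi(z)|^2$, so that $\zeta_0=1$. Then $\operatorname{dist}(\phi_z,\mathcal I)\to0$. Both $w(\cdot,z)$ and $w_0(\cdot,z)$ tend to zero.

Otherwise, center at the nearest point of $M$. The surface converges locally to a plane $F$, its density converges to a constant $\rho_0$, and $z\to v\in F^\perp$. We have
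$$\kappa(y,v)-e^{-|v|^2/2}\kappa(y,0)=e^{-|v|^2/2}(v\cdot y)\int_0^1e^{t\,v\cdot y-|y|^2/2}\,dt.$$
The rank assumption provides $\zeta$ with $\zeta_0(y)=v\cdot y$. Approximating the integral by smooth truncations of its Fourier transform shows that $\phi_z-e^{-|v|^2/2}\phi_0$ is at distance $o(1)$ from $\mathcal I$. It therefore suffices to treat $z=0$.

Take a non-negative continuous bump $f$ on $F$, supported within distance $t$ of $0$, with $\int f\rho_0=1$. Transfer it to $M$ by projection. Then $\|\phi_0-\int f\phi_x\,d\mu\|\le Ct+o(1)$, and
$$W\int f\phi_x\,d\mu=\mathcal K^{1/2}f,$$
where $\mathcal K$ is the kernel operator on $L^2(\mu)$. By (F3) and Gaussian decay, each $\mathcal K^jf$ converges in $L^2$ to its counterpart on $F$. The operators are uniformly bounded, so the same holds for $\mathcal K^{1/2}f$ by polynomial approximation. On $F$ this function is the convolution of $f$ with $q_0\sqrt{\rho_0}\,e^{-|u|^2}$. It tends to $q_0\rho_0^{-1/2}e^{-|u|^2}$ as $t\to0$. ∎

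### 4.3 The local inequality

**Proposition 10.** *Fix a sufficiently small $\epsilon$, and let $R$ be large. Every plan over $\mathbb P$ satisfies*
$$\mathcal N(\pi)-\mathcal N(\mu)\ge c\,\mathcal E-CB.\tag{11}$$
*Almost surely, for all large $N$, the same holds for every plan over $\mathbb P_N$, with $\mu_N$ in place of $\mu$. So does the first bound in (10).*

*Proof.* Let $P$ be the orthogonal projection of $L^2(\pi)$ onto $\{h(x):h\in\mathcal H\}$. If $Y:\mathcal H\to L^2(\pi)$ is a contraction that vanishes on $U$, then $W+(1-P)Y$ is a contraction. By duality,
$$\mathcal N(\pi)\ge\int w(x,z)\,d\pi+\operatorname{tr}\big(\Phi_\pi(1-P)Y\big).\tag{12}$$

*The first term.* We have $|w_0(x,z)-w_0(x,x)|\le C\bar\delta^2$. Let $\beta(x)=\beta_{Q}(x)$ for the cube $Q$ containing $x$. For $z\in Q$, the corresponding increment of $w-w_0$ is at most $C(\beta_Q(x)+\beta(x))\bar\delta$. By Propositions 7 and 9, $\|(\beta_Q+\beta)\Theta_Q\|_{L^2(\mathbb P)}=o(1)$. So (9) and (10) give
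$$\int w(x,z)\,d\pi\ge\mathcal N(\mu)-(o(1)+C\epsilon^{1/4})\mathcal E-CB.\tag{13}$$

*The second term.* We may assume that $\mathcal E>0$. Fix a non-negative Schwartz function with spectrum in the unit ball that is at least 1 on the unit cube. Let $\varphi_Q$ be its translate to $Q$, periodized. The vectors
$$f_Q=\frac{\psi\,\varphi_Q}{1+\operatorname{dist}(Q,M)}$$
have components in $\mathcal I$. They decay rapidly away from $Q$ and have spectrum in a fixed ball, so $\sum_Q|\langle h,f_Q\rangle|^2\le C\|h\|^2$.

Put $\omega_{QQ'}=(1+\operatorname{dist}(Q,Q'))^{-n-1}$ and $\tilde g_Q=\sum_{Q'}\omega_{QQ'}g_{Q'}$. Then $\sum\tilde g_Q\le C\mathcal E$. In $L^2(\pi)$,
$$\|f_Q(z)\|\ge cg_Q,\qquad\|f_Q(z)1_{z\in Q'}\|\le C\omega_{QQ'}^2\,g_{Q'}\le C\omega_{QQ'}\,\tilde g_Q.$$
By Schur's test,
$$Yh=c\sum_Q\langle h,f_Q\rangle\cdot f_Q(z)/\tilde g_Q$$
is a contraction for small $c$.

The value $f_Q(z)$ lies in $\mathcal C(x,L)$, whereas $Pf_Q(z)$ depends only on $x$. Proposition 8 gives $\|(1-P)f_Q(z)\|\ge c\|Pf_Q(z)\|$, and hence $\|(1-P)f_Q(z)\|\ge cg_Q$. By Cauchy–Schwarz,
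$$\operatorname{tr}\big(\Phi_\pi(1-P)Y\big)=c\sum_Q\frac{\|(1-P)f_Q(z)\|^2}{\tilde g_Q}\ge c\sum_Q\frac{g_Q^2}{\tilde g_Q}\ge c\,\mathcal E.$$
Together with (13), this proves (11) for small $\epsilon$ and large $R$.

*The empirical measure.* Fix $(\sigma,\Gamma)$. Almost surely $T_{\mu_N}\to T_\mu$ on the finite-dimensional space $U$. So the empirical version $w_N$ of $w$ converges to $w$ uniformly, with its $z$-derivatives.

The proof used only finitely many norms $\|f\Theta_Q\|$, none depending on the plan. These converge by the strong law. Proposition 8 was used only through
$$\int\operatorname{dist}(h(x),\mathcal C(x,L))^2\,d\mathbb P\ge c\int|h|^2d\mu,$$
for vectors $h$ with components in $U$. Both sides are homogeneous, and uniformly Lipschitz on the unit sphere of this finite-dimensional space. The inequality therefore passes to $\mathbb P_N$ with constant $c/2$. ∎

## 5. Recovery on curved surfaces

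### 5.1 Global optimality

**Proposition 11.** *For large $R$, a plan over $\mathbb P$ with $\mathcal N(\pi)\le\mathcal N(\mu)$ has $z=x$ almost everywhere.*

*Proof.* Keep $\epsilon$ from Proposition 10; constants may now depend on it. By (11), $\mathcal E\le CB$. If $B=0$, the conclusion follows from (10). Suppose that $B>0$. Using (10), fix a constant $D\ge1/\epsilon$ such that
$$C_0\,\pi(|\delta|>D)\le c_0B/8.\tag{14}$$
Constants may also depend on $D$. We will show that $\mathcal N(\pi)>\mathcal N(\mu)$.

*Step 1: undoing the motion in selected cubes.* Let $a(x)$ be the conditional mean of $\bar\delta$ given $x$, and put $a_Q=\|a1_Q\|_{L^2(\mu)}$. Apply (9) with $f=\sum_Qa1_Q/a_Q$, omitting zero terms. Since $f$ has norm at most one on each cube, Proposition 7 gives
$$\sum_Qa_Q\le C\mathcal E\le CB.\tag{15}$$

Let $z'=x$ when $x$ lies in a family $\mathcal A$ of cubes, and let $z'=z$ otherwise. Call the resulting plan $\pi'$. We claim that
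$$\mathcal N(\pi)\ge\mathcal N(\pi')-C\sum_{Q\in\mathcal A}a_Q.\tag{16}$$
Let $T'$ be the operator of $\pi'$, and put $h_y=T'^{-1/2}\phi_y$, using the pseudoinverse. The map $h\mapsto\langle h,h_{z'}\rangle$ is a contraction into $L^2(\pi)$. Set its output to zero on the triples with $x\in\bigcup\mathcal A$ and $|\delta|>1$, and test $\Phi_\pi$ against it. This gives
$$\mathcal N(\pi)\ge\mathcal N(\pi')-C\sum_{Q\in\mathcal A}\int_Q\|h_x\|_{C^1(Q^+)}\,a(x)\,d\mu.$$
For $Q\in\mathcal A$, the contraction property gives $\int_Q|\partial^\alpha h_x(y)|^2d\mu(x)\le\|\partial^\alpha\phi_y\|^2\le C_\alpha$. By Sobolev, $\int_Q\|h_x\|^2_{C^1(Q^+)}d\mu\le C$. This proves (16).

*Step 2: separating large and small motions.* Fix a small $\theta>0$ and put $J=\lceil1/\theta\rceil$. Define thresholds $1=t_0>t_1>\dots>t_J$ as follows. Given $t_j$, take a polynomial $p_j$ from Proposition 3 with accuracy $\theta t_j$. Then take $t_{j+1}$ sufficiently small in terms of $\theta$, $t_j$ and $p_j$, as required below. These choices do not depend on the plan or on $(\sigma,\Gamma)$.

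By (15), for some $j<J$ the cubes with $t_{j+1}<a_Q\le t_j$ have $\sum a_Q\le C\theta B$. Call these cubes *middle*, those with $a_Q>t_j$ *large*, and the rest *small*. The number $b$ of large cubes satisfies $t_jb\le CB$. Write $p=p_j$.

Let $\pi_s$ be the plan obtained by setting $z=x$ outside the small cubes, and let $\nu_s$ be its $z$-marginal. Proposition 7 gives
$$\int_{x\in Q',\,z\in Q}\bar\delta^2d\pi_s\le C\min\big(t_{j+1},(1+\operatorname{dist}(Q,Q'))^{-m}\big).$$
The sum over cubes $Q'$ meeting $M$ is at most $Ct_{j+1}^{3/m}$. Also $\int_{x\in Q}\bar\delta^2d\pi_s\le Ct_{j+1}$. By (F1),
$$\int|h(z)-h(x)|^2d\pi_s\le Ct_{j+1}^{3/m}\|h\|^2.$$
Hence $\|T_{\nu_s}-T_\mu\|$ and $\max_Qg_Q(\pi_s)$ are both $O(t_{j+1}^{3/(2m)})$.

For small $t_{j+1}$, (8) and (11) give $\mathcal N(\nu_s)\ge\mathcal N(\mu)$. By (8), the small cubes contribute at most $B/4$ to $B$. The middle cubes contribute at most $C\theta B$. Thus the large cubes contribute at least $B/2$, and in particular $b\ge1$.

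*Step 3: passing to a polynomial trace.* Let $\alpha$ be the restriction of $\mu$ to the large cubes. Let $\alpha'$ be the $z$-marginal of the triples with $x$ in a large cube and $|\delta|\le D$. Put $\tau=\alpha'-\alpha$. Apply (16) to the middle cubes, and discard the longer moves from the large cubes by monotonicity. We obtain
$$\mathcal N(\pi)-\mathcal N(\mu)\ge\mathcal N(\nu_s+\tau)-\mathcal N(\nu_s)-C\theta B.$$

Both $\alpha$ and $\alpha'$ are carried by $Cb$ cubes. Proposition 3 replaces $\mathcal N$ by $\operatorname{tr}p$ on the right, with error $C\theta t_jb\le C\theta B$. Since $\|T_\tau\|_*\le Cb$, replacing $\nu_s$ by $\mu$ then costs at most $C_p\|T_{\nu_s}-T_\mu\|\,b$. This is at most $\theta t_jb$ by the choice of $t_{j+1}$. By (F3), replacing the kernel by $\kappa$ costs $o(1)b$. For large $R$, we conclude that
$$\mathcal N(\pi)-\mathcal N(\mu)\ge\Xi(\mu,\tau)-C\theta B.\tag{17}$$

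*Step 4: flattening.* Group the cubes into blocks of side $\ell$. Averaging over offsets, we may arrange that at most $C\ell^{-1/2}b$ large cubes lie within $\sqrt\ell$ of a block boundary. Removing their contributions changes $\Xi$, and their share of $B$, by at most $C_p\ell^{-1/2}b$.

The remaining signed measure is a sum $\sum_P\tau_P$ over blocks. For large $\ell$, the supports of the summands are at least $\sqrt\ell$ apart. By Gaussian decay, the terms in $\Xi$ involving two blocks total at most $C_pe^{-c_p\ell}b$. Fix $\ell$ so that all these errors are at most $\theta t_jb$.

In each occupied block, let $F$ be the tangent plane at a point of $M$, and let $\rho_0$ be the density there. Project $x$ onto $F$ while keeping $L$ and $\delta$ unchanged. After reweighting by $1+o(1)$, this gives a flat plan. Triples counted by $B$ are sent into $\mathcal S$ once $R$ is large.

On every fixed ball, the projection moves points by $o(1)$ and sends $\mu$ to $(\rho_0+o(1))\,dx$. So $\Xi(\mu,\tau_P)$ differs from its flat counterpart by $o(1)$. Apply Proposition 6 in each of the at most $b$ occupied blocks, and use (14):
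$$\Xi(\mu,\tau)\ge c_0B/2-c_0B/8-C\theta B-o(1)b.$$
Here and in (17), $C$ is independent of $\theta$. Choose $\theta$ small, and then $R$ large enough for all $j<J$. Then $\mathcal N(\pi)>\mathcal N(\mu)$, a contradiction. ∎

### 5.2 Exact recovery: proof of Theorem 1(a)

Fix the pair $(\sigma,\Gamma)$; constants may now depend on it. The map $Z\mapsto\|\Phi(Z)\|_*$ is Lipschitz in the Frobenius norm, uniformly in $N$. This settles the case $m=n$, so let $d+3\le m<n$.

We claim that almost surely, for large $N$, every plan over $\mathbb P_N$ satisfies
$$\mathcal N(\pi)-\mathcal N(\mu_N)\ge c\,\mathcal E.\tag{18}$$
For $\mathcal E$ below a small constant, this follows from (11) and $B\le\epsilon^{-2}\mathcal E^2$.

For the remaining plans, $\int\Delta(z)^2d\pi\ge c$, since there are finitely many cubes. Their weak limits as $N\to\infty$ are plans over $\mathbb P$ with the same property. Such plans form a compact set on which $\mathcal N$ is continuous. By Proposition 11, $\mathcal N-\mathcal N(\mu)$ has a positive minimum there. Since $\mathcal E$ is bounded, (18) follows.

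The first bound in (10) now gives (2) for feasible $Z$. For general $Z$, let $r_0$ be the distance from $M$ to $\partial\Omega$, and put
$$z_i'=x_i+\frac{r_0}{r_0+|A_i(z_i-x_i)|}\,(I-A_i^TA_i)(z_i-x_i).$$
This point satisfies the constraint. It is a convex combination of $z_i$ and a point within $r_0$ of $x_i$, so it lies in $\Omega$. Also $|z_i'-z_i|\le C|A_i(z_i-x_i)|$. Apply the feasible case to $Z'$ and use the Lipschitz bound. ∎

### 5.3 Failure below the threshold: proof of Theorem 1(b)

Put $q(x)=w(x,x)$. By Proposition 9, $q-q_0\rho^{-1/2}$ is $o(1)$ in $L^2(\mu)$ on every unit ball. So $q$ is non-constant for large $R$. Fix such a pair $(\sigma,\Gamma)$.

Choose $x^*,y^*\in M$ with $q(x^*)>q(y^*)$ and with $y^*-x^*$ not tangent to $M$ at $y^*$. This is possible because tangency is an analytic condition on $y^*$, and on each component it fails at the point farthest from $x^*$.

Let $q_N(x)=w_N(x,x)$, so that $q_N\to q$ uniformly. For any probability-normalized rearrangement $\nu$ of the mass $\mu_N$ on $M$, concavity on $U$ gives
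$$\mathcal N(\nu)\le\mathcal N(\mu_N)+\tfrac12\int q_N\,d(\nu-\mu_N).\tag{19}$$
Moving one point from near $x^*$ to a point $y\in M$ near $y^*$ thus lowers $\mathcal N$ by at least $c/N$. Moving it a further distance $Ct$ costs at most $C't/\sqrt N$. Take $t=c'/\sqrt N$ with $c'$ small. For large $N$, the configuration $X$ is then not a minimizer if some $x_i$ near $x^*$ has a constraint plane passing within $Ct$ of such a $y$.

For $x$ near $x^*$, the directions from $x$ to these points $y$ form a $d$-dimensional patch of the sphere. Choose order $t^{-d}$ of them, $u_j$, separated by $t$. Write $L=\ker G$ with $G$ Gaussian. Let $E_j$ be the event that $|Gu_j|\le t$ and that the $m$-th singular value of $G|_{u_j^\perp}$ is at least a small constant. On $E_j$, we have $\operatorname{dist}(u_j,L)\le Ct$. Since $m<n$,
$$\Pr(E_j)\ge ct^m,\qquad\Pr(E_j\cap E_l)\le Ct^m\big(t/|u_j-u_l|\big)^m\quad(j\ne l).$$

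The second moment inequality gives $\Pr(\bigcup E_j)\ge ct^{m-d}$ for $m>d$, and $\Pr(\bigcup E_j)\ge c/\log(1/t)$ for $m\le d$. This is at least $c/N$ when $m=d+2$, and is much larger than $1/N$ when $m\le d+1$. Independence over the $N$ points completes the proof. ∎

### 5.4 Denoising: proof of Theorem 2

We use rescaled units, also for $s$. Norms are taken in $L^2$ of the empirical measure, whose mass is $v=\sigma^{-d}$. The objective becomes
$$J(Z)=\|z-y\|^2+\lambda_1s\,\mathcal N(Z),$$
where $\lambda_1$ is proportional to $\lambda_0$. Split $e_i=e_i^\parallel+e_i^\perp$ into its tangential and normal parts at $x_i$. Let $h_i$ be the projection onto $\mathcal I$ of the derivative of $\phi_{x_i}$ in the direction $e_i^\perp$.

By Proposition 9 and the form of $w_0$, the part of this derivative in $U$ has norm $o(1)$. Hence $h_i(x_i)=0$ and $\nabla h_i(x_i)=e_i^\perp+o(1)$. The same proposition gives $\|\nabla_zw_N(x,x)\|\le o(1)\sqrt v$ for large $N$.

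By (F1), the map $Yh=(2/\lambda_1)(\langle h,h_i\rangle)_i$ is a contraction for a large constant $\lambda_1$ and large $N$. Since the noise is centered, $\|PY\|\to0$ almost surely. Insert $Y$ in the empirical form of (12), and expand to second order in $\delta=z-x$. Uniformly in $Z$,
$$J(Z)-\lambda_1s\,\mathcal N(X)\ge\|\delta-se^\parallel\|^2+s^2\|e^\perp\|^2-o(1)s\sqrt v\,\|\delta\|-C_\sigma s\|\delta\|^2-r_N,$$
where $r_N\to0$ and $C_\sigma$ may depend on $(\sigma,\Gamma)$.

Now take $z_i^*=\Pi y_i=x_i+se_i^\parallel+O(s^2)$. The linear term in (19) averages to zero, so $\mathcal N(Z^*)\le\mathcal N(X)+C_\sigma s^2+r_N$. Therefore
$$J(Z^*)-\lambda_1s\,\mathcal N(X)\le s^2\|e^\perp\|^2+C_\sigma s^3+r_N.$$
Use $J(\hat X)\le J(Z^*)$ and $\|\delta\|\le\|\delta-se^\parallel\|+s\sqrt v$. For small $s$, we obtain
$$\limsup_N\|\hat x-z^*\|^2\le(o(1)+C_\sigma s)\,s^2v.$$
Choose $R$ large and then $s$ small. ∎

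## 6. Results

The assumptions cover a wide class of surfaces. Take a compact nonsingular real algebraic set of pure dimension $d$, scale it into $[-1/2,1/2]^n$, and pull it back by $x\mapsto(\sin2\pi x_j)_j$ on $\Omega=[-1/8,1/8]^n$. The result satisfies the assumptions of Section 2. By the Nash–Tognoli theorem [14], every closed smooth manifold arises in this way, up to diffeomorphism.

For example, start from the curve $t\mapsto\frac12(\cos jt,\sin jt)_{1\le j\le n/2}$ with $n$ even. Its pullback spans $\mathbb R^n$, so the data matrix has full rank for large $N$. Theorem 1 nevertheless recovers every point from **four** measurements, for every even $n\ge4$. For a surface with two parameters, such as an idealized series with cardiac and respiratory phases, **five** measurements per point suffice. For non-uniform densities, neither number can be lowered for program (1), provided that it does not exceed $n$.

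## 7. Conclusion

The kernel nuclear norm recovers points on an unknown bandlimited surface from $d+3$ random measurements each, and this count is sharp for non-uniform densities. The recovery is stable, and the denoising form of the penalty approximates the projection onto the surface.

The theorems concern global minimizers, and they do not show that the reweighted iteration of [1] finds one. The number of measurements per point is explicit, but the required kernel width, feature bandwidth and number of points are not, and they depend on $n$ and on the surface. Coordinate and Fourier sampling are not covered, and the necessity of $d+3$ for an exactly uniform density is left open.

## References

[1] S. Poddar and M. Jacob, "Recovery of noisy points on band-limited surfaces: kernel methods re-explained," arXiv:1801.00890.

[2] S. Poddar and M. Jacob, "Recovery of point clouds on surfaces: application to image reconstruction," arXiv:1801.00886.

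[3] Q. Zou and M. Jacob, "Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks," arXiv:2005.12860.

[4] J. M. Altschuler and P. A. Parrilo, "Kernel approximation on algebraic varieties," arXiv:2106.02755.

[5] G. Ongie, R. Willett, R. D. Nowak and L. Balzano, "Algebraic variety models for high-rank matrix completion," arXiv:1703.09631.

[6] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett and R. D. Nowak, "Tensor methods for nonlinear matrix completion," arXiv:1804.10266.

[7] F. Goyens, C. Cartis and A. Eftekhari, "Nonlinear matrix recovery using optimization on the Grassmann manifold," arXiv:2109.06095.

[8] R. G. Baraniuk and M. B. Wakin, "Random projections of smooth manifolds," *Found. Comput. Math.* 9, 2009.

[9] C. Fefferman, A. Gangopadhyay, M. Lassas, J. Marty and H. Narayanan, "Denoising data using convex relaxations," arXiv:2605.02327.

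[10] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.* 9, 2009.

[11] B. S. Tsirelson, "A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II," *Theory Probab. Appl.* 30, 1986.

[12] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.* 24, 1996.

[13] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.

[14] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
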